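# Privacy-Conscious Information Diffusion on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** RIPOSTE is a differentially private reposting algorithm introduced by Giakkoupis, Guerraoui, Jégou, Kermarrec and Mittal. They proved that on a family of random graphs, with independent user opinions, an item with reproduction number $1+\beta>1$ reaches at least about a $\beta/(1+\beta)$ fraction of the users, given enough initial users. They expected wide spread on good expanders too. We confirm this expectation for users who know how many of their followers are uninformed. Let $\lambda,\delta$ be the parameters of the algorithm. On every directed graph in which sets of up to linear size have vertex expansion $h\ge\lambda+\delta-1$, the item reaches a constant fraction of the users if $h>1/\beta$. The failure probability is exponentially small in the ratio of the number of initial users to the maximum out-degree. The constant $1/\beta$ is optimal.

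On the original random graphs we increase the guaranteed fraction, and replace the mean degree in the failure probability by a quantile. With exact counts, breadth-first or depth-first execution, and large minimum out-degree $d$, the fraction becomes $1-e^{-\Omega(d)}$. Finally, we remove the independence assumption on pseudorandom graphs of sublinear out-degree. There, with exact counts and a sufficiently large but sublinear random initial set, the item reaches almost nobody or almost everybody, according to whether the fraction of users who like it is below or above the threshold.

## 1 Introduction

A repost in a social network passes an item on, and it also tells everybody that the user approves of the item. When the subject is sensitive, the second effect discourages the first. The RIPOSTE algorithm of Giakkoupis et al. [6] separates the two by randomization. A user with $s$ uninformed followers reposts with probability about $\lambda/s$ if she likes the item, and $\delta/s$ if she does not, where $0<\delta<1<\lambda$. An upper bound on $s$ may be used when $s$ is unavailable. A single decision then reveals little about her opinion.

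The algorithm is useful only if the cascade still reflects the opinion of the population. Suppose that each user likes the item independently with probability $p$, and let
$$p^*=\frac{1-\delta}{\lambda-\delta},\qquad \beta=(p-p^*)(\lambda-\delta).$$
For $p<p^*$, it is shown in [6] that $\sigma$ initial users inform $O(\sigma)$ users in expectation, on any graph. The main theorem of that paper [6, Theorem 7] treats $p>p^*$. It concerns an $n$-node random graph $G_\phi$, in which users have uniformly random followers, and out-degrees drawn from a distribution $\phi$ with mean $\mu$ and minimum at least $\lambda+\delta$. The theorem states that
$$\text{at least }(1-\epsilon)\frac{\beta}{1+\beta}\,n\text{ users are informed, with probability }1-e^{-\Omega(\sigma/\mu)}. \tag{1}$$
Its authors note that this fails for arbitrary graphs, and expect it to extend to graphs of sufficiently high expansion. They study other topologies and correlated opinions by simulation.

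**Our Contribution: Spread from Expansion.** We strengthen (1) in three directions. The algorithm, and hence its privacy, is unchanged. We say *exact* RIPOSTE when $s$ is the true number of uninformed followers, as in the main experiments of [6].

First, we replace the random graph by an arbitrary directed vertex expander (Theorems 4 and 5). Fix an expansion factor $h\ge\lambda+\delta-1$ for sets of up to linear size. Over bounded-degree graphs with this expansion, the worst-case popularity threshold of exact RIPOSTE is exactly
$$p^*+\frac{1}{h(\lambda-\delta)}.$$
Above this value, the item reaches $\Omega(n)$ users on every such graph, from every initial set of size $\sigma$, with probability $1-e^{-\Omega(\sigma/\Delta)}$. Here $\Delta$ is the maximum out-degree, which for this direction need not be bounded. Below the value, there are such graphs on which the expected spread is $O(\sigma)$. In particular, the expansion required does not grow with the degrees.

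Second, we improve both quantities in (1) under its own hypotheses (Theorem 8). The fraction $\beta/(1+\beta)$ becomes the positive root of $x=1-e^{-(1+\beta)x}$. The mean $\mu$ becomes a quantile of $\phi$, which is always $O(\mu)$ and can be constant when $\mu$ is polynomial in $n$. For exact RIPOSTE, executed in an order such as breadth-first or depth-first, we identify the fraction reached. It is $1-e^{-\Omega(d)}$ for fixed $p>p^*$ and large minimum out-degree $d$. We prove matching upper bounds when $\sigma=o(n)$ and $\mu=o(\sqrt n)$.

Third, we let an adversary who knows the graph choose which $pn$ users like the item (Theorem 10). We assume that $\Delta=o(n)$ and that the graph satisfies an expander mixing inequality with vanishing error. From a random initial set with $\Delta\ll\sigma\ll n$, exact RIPOSTE then informs $o(n)$ users for fixed $p<p^*$, and $n-o(n)$ users for fixed $p>p^*$, with probability tending to one.

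**Related Work.** We know of no improvement of (1) for exact RIPOSTE. More is known about the variant DB-RIPOSTE, which takes $s$ to be the out-degree, because on a $d$-regular graph it is site percolation with parameter $(1+\beta)/d$. Krivelevich [9] and Diskin and Krivelevich [3] analysed site percolation on pseudorandom graphs. Diskin, Krivelevich and Markbreit [4] recently determined its component structure on a wide class of regular undirected graphs, in which small sets have nearly optimal edge expansion. Exact RIPOSTE is not an independent percolation, since its probabilities adapt to the cascade. Proposition 6 shows that our expander theorem is false for DB-RIPOSTE.

Our proof for expanders follows an idea of Benjamini and Schramm [1], who showed that vertex expansion $h$ bounds the critical probability of site percolation by $1/(1+h)$. The idea is that an exploration which stops at an expanding set must have seen unusually few successes. Finite versions appear in [10, 2]. Applied to DB-RIPOSTE, this criterion asks for $h$ proportional to the degree. Our additional ingredient is inequality (4), which converts vertex expansion into a lower bound on the total expected yield of the adaptive rule.

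On $G_\phi$, DB-RIPOSTE is an epidemic of the type studied by Martin-Löf [11], and $x=1-e^{-(1+\beta)x}$ is the classical final-size equation. We do not claim that constant as new. Theorem 8 adds a bound valid for every $n$ and $\phi$, and the analysis of exact counts. Our estimates for large cascades are in the spirit of the differential equation method [13], and Lemma 11 uses a pruning procedure like Upfal's [12].

## 2 The Diffusion Algorithm

The network is a directed graph $G=(V,E)$ without loops, with $|V|=n$. The out-neighbors $N(u)$ of user $u$ are her *followers*. We write $d_u=|N(u)|$ and $\Delta=\max_u d_u$. Fix $0<\delta<1<\lambda$, and let $\Lambda=\lambda+\delta$.

**RIPOSTE Algorithm [6]:** A user $u$ who has received the item is processed once. Let $s\le d_u$ be an upper bound on the number of her uninformed followers. If $s=0$, nothing happens. Otherwise the item is sent to all her followers with probability
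$$r_{\rm like}(s)=\begin{cases}\lambda/s,& s\ge\Lambda,\\[2pt] 1-\dfrac{\delta(s-\delta)}{\lambda s},& s<\Lambda,\end{cases}\qquad\text{or}\qquad r_{\rm dis}(s)=\delta/s,$$
according to whether she likes it or not. *Exact* RIPOSTE uses the true count for $s$, and DB-RIPOSTE uses $s=d_u$.

The item starts at a set $I_0=S$ of $\sigma\ge1$ *seeds*. In step $t$, an informed and unprocessed user $u_t$ is processed. We denote by $I_t$ the informed set after this step, and let $X_t=|I_t|-|I_{t-1}|$. The process ends at the step $T$ when every informed user has been processed. With $I=I_T$, we have
$$T=|I|=\sigma+\sum_{t\le T}X_t. \tag{2}$$
Unless stated otherwise, the order of processing is arbitrary. The order and the bounds $s$ may depend on the graph and on the past, but not on the coins or random opinions of unprocessed users.

### 2.1 Privacy

Every variant above is $\ln(\lambda/\delta)$-differentially private with respect to the user's opinion [6, Theorem 2]. All our results therefore come with this guarantee.

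### 2.2 Dissemination

Throughout this section we use the opinion model of [6].

**Definition 1 (Uniform opinion model).** *An item has popularity $p$ if each user likes it with probability $p$, independently of everything else.*

Let $R=1+\beta=p\lambda+(1-p)\delta$. For real $s\ge1$, define the reposting probability and the *yield*
$$r(s)=p\,r_{\rm like}(s)+(1-p)\,r_{\rm dis}(s),\qquad g(s)=s\,r(s),$$
and let $g(0)=0$. In exact RIPOSTE, a user with $s$ uninformed followers informs $g(s)$ new users in expectation. Substitution gives, for $s\ge1$,
$$g(s)=\min\{R,\ a_0+b_0s\},\qquad a_0=\frac{p\delta^2}{\lambda}+(1-p)\delta,\quad b_0=p\Big(1-\frac\delta\lambda\Big). \tag{3}$$
Hence $g$ is nondecreasing, $g(1)\ge\delta$, and $g(s)=R$ for $s\ge\Lambda$. The function $r$ is nonincreasing, and so are $r_{\rm like}$ and $r_{\rm dis}$ (take $p=1$ and $p=0$). On the nonnegative integers, $g$ agrees with the concave function $\min\{R,\,a_0+b_0s,\,(a_0+b_0)s\}$.

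Our lower bounds use the following standard inequality (cf. [5]), proved in the appendix. When we apply it, all variables are zero after the process ends.

**Lemma 2.** *Let $Y_1,\dots,Y_n\in[0,B]$ be adapted to a filtration $(\mathcal F_t)$, and let $\bar Y_t=\mathbf E[Y_t\mid\mathcal F_{t-1}]$. For $0<\eta<1$ and $z\ge0$,*
$$\Pr\Big(\sum_tY_t\le(1-\eta)\sum_t\bar Y_t-z\Big)\le e^{-2\eta z/B}.$$

**Expanders.** For $W\subseteq V$, let $\partial W$ be the set of users outside $W$ who follow some member of $W$.

**Definition 3 (Expander).** *For an integer $m\ge1$ and a real $h>0$, the graph $G$ is an $(m,h)$-expander if $|\partial W|\ge h|W|$ whenever $|W|\le m$.*

Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the out-degrees in decreasing order.

**Theorem 4 (Spread on expanders).** *Let $G$ be an $(m,h)$-expander, suppose that $\rho:=h\cdot r(h+1)>1$, and let*
$$\ell=m\cdot\max\{1,\ h+1-\Lambda\}.$$
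*Under the uniform opinion model, exact RIPOSTE started from any $\sigma$ seeds, in any order, satisfies*
$$\Pr(|I|\le\ell)\le\exp\left(-2\Big(1-\frac1\rho\Big)\frac{\sigma-(1+1/h)j}{d_{(j+1)}}\right)$$
*for every integer $j\ge0$ with $(1+1/h)j<\sigma$. If $h\ge\Lambda-1$, the condition $\rho>1$ is equivalent to $\beta h>1$.*

Taking $j=0$ gives failure probability $e^{-\Omega(\sigma/\Delta)}$. Larger $j$ lets us ignore a number of hubs proportional to $\sigma$. The order of the exponent cannot be improved in general. If each seed has at least $d\ge2R$ followers outside $S$, then no seed reposts with probability at least $(1-R/d)^\sigma\ge e^{-2R\sigma/d}$.

The size $\ell$ is also nearly optimal for large $h$, since a disjoint union of cliques of size $(h+1)m$ is an $(m,h)$-expander. If $h\to\infty$ and $(h+1)m=n-o(n)$, then $\ell=n-o(n)$.

*Proof of Theorem 4.* Let $a=\min\{h+1,\Lambda\}$. Then $a>1$ and $g(a)=g(h+1)$, so
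$$\rho=g(a)\,\frac{h}{h+1}.$$
For $h\ge\Lambda-1$ this equals $(1+\beta)h/(h+1)$, which proves the last sentence of the theorem.

We first prove a deterministic inequality. Let $I$ be any set with $|I|\le\ell$, and let $f_u=|N(u)\setminus I|$. We claim that
$$\sum_{u\in I}\min\{f_u,a\}\ \ge\ a\,\frac{h}{h+1}\,|I|. \tag{4}$$
Let $W=\{u\in I: f_u<a\}$. Every $W'\subseteq W$ with $|W'|\le m$ satisfies
$$(h+1)|W'|\le|W'\cup\partial W'|\le|I|+\sum_{u\in W'}f_u. \tag{5}$$
Suppose that $|W|>m$. Then $|I|>m$, and (5) with $|W'|=m$ gives $|I|>(h+1-a)m\ge(h+1-\Lambda)m$. This contradicts $|I|\le\ell$. So (5) applies to $W$ itself. As $a\le h+1$ and $f_u\ge0$,
$$\sum_{u\in W}f_u\ \ge\ \frac a{h+1}\sum_{u\in W}f_u\ \ge\ a|W|-\frac{a}{h+1}|I|.$$
Adding $a(|I|-|W|)$ for the remaining users proves (4).

Now consider the process. Call $j$ users of largest out-degree *hubs*. Let $Y_t=X_t$ if $u_t$ is not a hub, and $Y_t=0$ otherwise. Thus $Y_t\le d_{(j+1)}$. Let $\mathcal F_{t-1}$ contain the first $t-1$ steps and the choice of $u_t$.

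Suppose that the final set $I$ has size at most $\ell$. Each $u\in I$ was processed at some step $t$, and had $s\ge f_u$ uninformed followers at that time. If $u$ is not a hub, then
$$\bar Y_t=g(s)\ge g(f_u)\ge r(a)\min\{f_u,a\}.$$
The last inequality follows from the monotonicity of $r$ when $1\le f_u\le a$, and from that of $g$ when $f_u>a$. It is trivial when $f_u=0$. The right-hand side is at most $g(a)$ for each of the omitted hubs. Therefore (4) gives
$$\sum_t\bar Y_t\ \ge\ \rho|I|-j\,g(a)=\rho\big(|I|-(1+1/h)j\big).$$
Together with (2), this yields
$$\sum_tY_t\le|I|-\sigma\le\frac1\rho\sum_t\bar Y_t-\big(\sigma-(1+1/h)j\big).$$
This inequality holds for every outcome with $|I|\le\ell$, so no conditioning on $I$ is involved. Lemma 2, with $\eta=1-1/\rho$ and $B=d_{(j+1)}$, bounds its probability as claimed. □

The condition $\beta h>1$ cannot be weakened, except possibly at equality.

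**Theorem 5 (Optimality of the expansion factor).** *Fix $p$ and $h>0$ with $\beta h<1$. There are arbitrarily large directed $(\Omega(n),h)$-expanders of bounded degree on which $\mathbf E|I|=O(\sigma)$, for every seed set, every order, and every variant of RIPOSTE.*

The next statement explains the role of exact counts. Without them vertex expansion is not enough, although strong edge expansion is.

**Proposition 6 (Inexact counts).**

*(a) For every $p$ and $h$, there are arbitrarily large $(\Omega(n),h)$-expanders of bounded degree on which DB-RIPOSTE has $\mathbf E|I|=O(\sigma)$ for every seed set.*

*(b) Suppose that all out-degrees are at least $\Lambda$, and that $\sum_{u\in W}|N(u)\setminus W|/d_u\ge\Phi|W|$ whenever $|W|\le m$, where $R\Phi>1$. Then every variant of RIPOSTE satisfies $\Pr(|I|\le m)\le\exp\big(-2(1-\frac1{R\Phi})\sigma/\Delta\big)$.*

Both statements are proved in the appendix.

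**Random graphs.** We return to the setting of (1).

**Definition 7 (Random graph $G_\phi$ [6]).** *Each user independently draws an out-degree $k$ from $\phi$, and then a uniformly random set of $k$ other users as her followers.*

An order is *oblivious* if $u_t$ is chosen using only $S$ and the follower sets and decisions of $u_1,\dots,u_{t-1}$. Breadth-first and depth-first orders are oblivious. For $0\le y<1$, let
$$\Gamma_{\rm db}(y)=R(1-y),\qquad \Gamma_{\rm ex}(y)=\sum_k\phi(k)\,\mathbf E\,g\big(\mathrm{Bin}(k,1-y)\big).$$
These functions approximate the yield of a step in DB-RIPOSTE and in exact RIPOSTE, when a fraction $y$ of the users is informed. For either function $\Gamma$, let
$$F(x)=\int_0^x\frac{dy}{\Gamma(y)}.$$
Informing $xn$ users takes about $nF(x)$ steps, and by (2) the process stops when these two numbers agree. We show below that, under the hypotheses of Theorem 8, the equation $F(x)=x$ has a unique root in $(0,1)$. We call it $x_{\rm db}$ or $x_{\rm ex}$, respectively. The first root solves $x=1-e^{-Rx}$.

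**Theorem 8 (Spread on random graphs).** *Let $\phi$ be a distribution on $\{\lceil\Lambda\rceil,\dots,n-1\}$ with mean $\mu$. Let $p>p^*$, and choose the $\sigma$ seeds independently of $G_\phi$. Set $x^*=x_{\rm db}$ for DB-RIPOSTE, and $x^*=x_{\rm ex}$ for exact RIPOSTE in an oblivious order.*

*(a) Let $0<\epsilon\le1/2$ and $\tau=\dfrac{\epsilon^2\beta^2}{4(1+\beta)(2+\beta)}$, and let $D$ satisfy $\sum_{k>D}\phi(k)\le\tau$. Then*
$$\Pr\big(|I|<(1-\epsilon)x^*n\big)\le e^{-2\tau\sigma/D}.$$
*With $x^*=x_{\rm db}$, this holds for every variant of RIPOSTE and every order.*

*(b) If $p$ is fixed, $\sigma=o(n)$ and $\mu=o(\sqrt n)$, then $|I|\le(x^*+o(1))n$ with probability $1-o(1)$.*

*(c) We have $\beta/(1+\beta)<x_{\rm db}\le x_{\rm ex}$. There are $c,d_0>0$, depending only on $p,\lambda,\delta$, such that $x_{\rm ex}\ge1-e^{-cd}$ whenever $d\ge d_0$ and $\phi$ is supported on degrees at least $d$.*

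By Markov's inequality we may take $D=\mu/\tau$, so (a) and (c) imply (1). If $\phi(k)$ is proportional to $k^{-3/2}$, then $\mu=\Theta(\sqrt n)$ while $D=O(1)$. Success probability $0.99$ then needs $O(1)$ seeds, whereas (1) asks for order $\sqrt n$.

For a numerical comparison, take $\lambda=3$, $\delta=3/4$, $p=0.2$, and all out-degrees equal to 35. Then $\beta/(1+\beta)=1/6$, while $x_{\rm db}\approx0.31$ and $x_{\rm ex}>0.99$.

We prove (a) here, and (b) and (c) in the appendix. We use Hoeffding's comparison theorem [7, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.

*Proof of Theorem 8(a).* We begin with the properties of $F$. For integers $0\le s\le k$ with $k\ge\Lambda$, we have $Rs/k\le g(s)\le\min\{R,s\}$. Thus both functions $\Gamma$ are continuous and nonincreasing, and
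$$R(1-y)\le\Gamma(y)\le\min\{R,\ \mu(1-y)\}. \tag{6}$$
So $F$ is convex, $F(0)=0$, and $F(x)\to\infty$ as $x\to1$. Let $x_0=\beta/(2R)$ and $c_0=x_0\beta/(2+\beta)$. From (6),
$$F(x_0)\le\frac{x_0}{1+\beta/2}=x_0-c_0,\qquad F(\beta/R)<\beta/R.$$
Hence the root $x^*$ exists, is unique, and exceeds $\beta/R=2x_0$.

Let $x=(1-\epsilon)x^*\ge x_0$. The concave function $y-F(y)$ is at least $c_0$ at $x_0$ and vanishes at $x^*$. Its value at $x$ is therefore at least $c_0(x^*-x)/(x^*-x_0)\ge c_0\epsilon$. Put $\eta=c_0\epsilon/2=\tau/\epsilon$. Since $F(y)/y$ is nondecreasing,
$$F(y)\le(1-2\eta)y\qquad\text{for }0\le y\le x. \tag{7}$$

The outcome of DB-RIPOSTE does not depend on the order, so in both cases we may assume that the order is oblivious. We reveal the follower set of $u_t$ only in step $t$. Define
$$Y_t=\frac{X_t}{\Gamma(|I_{t-1}|/n)}\quad\text{if }|I_{t-1}|<xn\text{ and }d_{u_t}\le D,$$
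and $Y_t=0$ otherwise. As $\Gamma\ge R\epsilon$ on $[0,x]$, we have $Y_t\le D/(R\epsilon)$.

Consider a step with $|I_{t-1}|=yn<xn$. Given $d_{u_t}=k$, the number $H$ of uninformed followers of $u_t$ is hypergeometric. It counts the successes in $k$ draws from a population with success fraction $(n-yn)/(n-1)\ge1-y$.

- For DB-RIPOSTE, the mean of $X_t$ is $(R/k)\,\mathbf EH\ge R(1-y)$.
- For exact RIPOSTE, it is $\mathbf Eg(H)\ge\mathbf Eg(\mathrm{Bin}(k,1-y))$, by Hoeffding's theorem and because $g$ is concave and nondecreasing.

Average over $k$. Discarding the degrees above $D$ loses at most $R\tau\le\eta\,\Gamma(y)$. Hence $\bar Y_t\ge1-\eta$.

Suppose that $|I|<xn$. Then $\sum_t\bar Y_t\ge(1-\eta)|I|$ by (2). Since $1/\Gamma$ is nondecreasing, (6) and (7) give
$$\sum_tY_t\le nF(|I|/n)-nF(\sigma/n)\le(1-2\eta)|I|-\frac\sigma R\le(1-\eta)\sum_t\bar Y_t-\frac\sigma R.$$
By Lemma 2, this has probability at most $\exp(-2\eta\epsilon\sigma/D)=\exp(-2\tau\sigma/D)$.

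For the last assertion we use a coupling, as in [6]. Give each user an opinion and a uniform number in $[0,1]$, and let her repost when this number is at most her reposting probability. Suppose that $u$ reposts in DB-RIPOSTE and is reached in another variant. In that variant she either has no uninformed followers or reposts too, because $s\le d_u$. By induction along the DB-RIPOSTE cascade, the other variant informs a superset. □

## 3 Non-Uniform Opinions

Opinions in a real network are correlated with its structure. We now let the set $L$ of users who like the item be arbitrary, and put $p=|L|/n$. As before, $R=1+\beta=p\lambda+(1-p)\delta$. Let $P(u,B)=|N(u)\cap B|/d_u$.

**Definition 9 (Mixing graph).** *A graph with positive out-degrees is $\kappa$-mixing if, for all $A,B\subseteq V$,*
$$\Big|\sum_{u\in A}P(u,B)-\frac{|A||B|}{n}\Big|\le\kappa\max\{|A|,|B|\}.$$

This holds, by the Cauchy–Schwarz inequality, whenever the random-walk matrix of $G$ is within $\kappa$ in operator norm of the matrix with all entries $1/n$. An example is a $d$-regular undirected graph whose nontrivial eigenvalues are at most $\kappa d$ in absolute value. The definition also allows directed edges and unequal out-degrees.

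**Theorem 10 (All-or-nothing spread).** *Fix $\epsilon,\gamma\in(0,1)$. Consider a sequence of $\kappa$-mixing graphs with $\kappa=o(1)$ and $\Delta=o(n)$, and arbitrary sets $L$. Run exact RIPOSTE in any order from $\sigma=o(n)$ seeds.*

*(a) If $p\le p^*-\epsilon$, then for any seed sets, $\Pr(|I|\ge\gamma n)=o(1)$.*

*(b) If $p\ge p^*+\epsilon$, and the seed set is chosen uniformly at random after $L$ is fixed, then*
$$\Pr\big(|I|\le(1-\gamma)n\big)\le e^{-c\sigma/\Delta}+o(1),$$
*where $c>0$ depends only on $\epsilon,\lambda,\delta$.*

The proof, given in the appendix, has two parts. A popular item first reaches linear size, because most users belong to a set within which it reproduces at a rate above one. At linear scale, the informed users form a representative sample of the population, so the cascade cannot stop while a constant fraction is uninformed.

## 4 Conclusion

Exact RIPOSTE does not need a random network. With independent opinions and enough seeds, vertex expansion above $\max\{1/\beta,\lambda+\delta-1\}$ suffices for wide spread, and expansion below $1/\beta$ does not. On mixing graphs, the threshold $p^*$ survives an arbitrary placement of opinions. We leave open the exact worst-case threshold for $h<\lambda+\delta-1$, and whether the constant $1/\beta$ can be lowered for undirected graphs.

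# APPENDIX

## A Omitted Proofs

### A.1 Proof of Lemma 2

Let $\theta=2\eta$, so that $1-e^{-\theta}\ge\theta-\theta^2/2=\theta(1-\eta)$. By convexity, $e^{-\theta y/B}\le1-(1-e^{-\theta})y/B$ for $y\in[0,B]$. Hence
$$\mathbf E[e^{-\theta Y_t/B}\mid\mathcal F_{t-1}]\le e^{-\theta(1-\eta)\bar Y_t/B}.$$
It follows that $\exp\big(\frac\theta B\sum_{i\le t}((1-\eta)\bar Y_i-Y_i)\big)$ is a supermartingale starting at 1. Markov's inequality at $t=n$ gives the claim. □

### A.2 Proof of Theorem 5

We use the standard fact that, for every $K$, there are arbitrarily large bounded-degree graphs in which all sets of up to some fixed fraction of the vertices have vertex expansion at least $K$ (see [8]).

Choose positive integers $a,b$ with $b/a>h$ and $\beta b<a$, and let $k=a+b$. Then $Rb/k<1$ and $k/a>h+1$. Choose $K$ so that $k/(a+b/K)\ge h+1$. Let $H$ be a bounded-degree $(m,K)$-expander with $m=\Omega(|V(H)|)$.

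Replace each node of $H$ by a *block* of $a$ passive and $b$ active users. Every user is followed by all other users of her block. An active user is also followed by all users of the blocks that are out-neighbors of her block in $H$. The resulting graph has bounded degree, and $m=\Omega(n)$.

To check expansion, let $|W|\le m$. Suppose that $z_1$ blocks contain a passive member of $W$, and $z_2$ blocks contain an active one. The set $W\cup\partial W$ is a union of whole blocks. Their number $z$ satisfies $z\ge z_1$ and $z\ge Kz_2$. Thus
$$|W|\le az_1+bz_2\le(a+b/K)z,\qquad\text{and so}\qquad |W\cup\partial W|=kz\ge(h+1)|W|.$$

To bound the spread, note that a block without seeds is informed all at once, if at all. Its passive users then have no uninformed followers. So at most $k\sigma+(b/k)|I|$ steps process a user with an uninformed follower. Such a step has conditional expected yield at most $s\,r(s)\le R$, whichever upper bound $s$ is used. By (2),
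$$\mathbf E|I|\le\sigma+R\Big(k\sigma+\frac bk\,\mathbf E|I|\Big).$$
Therefore $\mathbf E|I|\le(1+Rk)\sigma/(1-Rb/k)$. □

### A.3 Proof of Proposition 6

(a) Take an $(\Omega(n),h)$-expander with out-degrees at most a constant $D$. Partition its users into groups of sizes between $k$ and $2k$, and add all edges within each group. This preserves expansion.

In DB-RIPOSTE we may sample all decisions independently in advance. A user is informed only if she ends a path from $S$ on which every earlier user reposts. A shortest such path is simple and has no two consecutive edges within groups.

Give each edge leaving $u$ the weight $r(d_u)\le R/d_u$. The edges from $u$ within her group have total weight at most $R$. The others have total weight at most $q=RD/(k-1)$. Summing the products of weights over the paths just described gives
$$\mathbf E|I|\le\sigma(1+R)\sum_{i\ge0}\big(q(1+R)\big)^i.$$
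This is $O(\sigma)$ for a large enough constant $k$.

(b) Take $Y_t=X_t$. The step that processes $u$ has $\bar Y_t\ge|N(u)\setminus I|\cdot R/d_u$. If $|I|\le m$, then $\sum_t\bar Y_t\ge R\Phi|I|$, while $\sum_tY_t=|I|-\sigma$. Apply Lemma 2 with $1-\eta=1/(R\Phi)$, $z=\sigma$ and $B=\Delta$. □

### A.4 Proof of Theorem 8(b) and (c)

(b) It suffices to show that $\Pr(|I|>(x^*+2\epsilon)n)\to0$ for each fixed $\epsilon>0$. The event is empty unless $x:=x^*+\epsilon\le1-\epsilon$, which we now assume. The concavity argument leading to (7) also gives
$$F(x)\ge x+c_0\epsilon. \tag{8}$$
Let $\psi(i)=1/\Gamma(\min\{i/n,x\})$. This function is nondecreasing and at most $1/(R\epsilon)$. All sums below run over the steps with $|I_{t-1}|<xn$. There are at most $xn$ such steps, because $t\le|I_{t-1}|$. Let $Y_t=X_t\psi(|I_{t-1}|)$.

A sequence of $k$ independent uniform users has no repetitions and avoids $u_t$, except with probability at most $\min\{1,k^2/n\}\le k/\sqrt n$. Conditioned on this, it forms a uniform follower set. Given the follower set, the expected yield lies in $[0,R]$. Hence
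$$\mathbf E[X_t\mid\mathcal F_{t-1}]\le\Gamma(|I_{t-1}|/n)+R\mu/\sqrt n,$$
and so $\bar Y_t\le1+o(1)$ uniformly in $t$.

Since $X_t\le d_{u_t}$, we also have $\mathbf E[X_t^2\mid\mathcal F_{t-1}]\le R\mu$. Thus $\mathbf E\sum_tX_t^2=o(n^2)$. Markov's inequality, and Chebyshev's inequality for the martingale $\sum_t(Y_t-\bar Y_t)$, show that with probability $1-o(1)$,
$$\max_tX_t=o(n)\qquad\text{and}\qquad\sum_tY_t\le xn+o(n).$$
If in addition $|I|\ge xn$, then the monotonicity of $\psi$ and a telescoping sum give
$$nF(x)-nF(\sigma/n)\le\sum_tX_t\psi(|I_t|)\le\sum_tY_t+\frac{\max_tX_t}{R\epsilon}\le xn+o(n).$$
As $F(\sigma/n)=o(1)$ by (6), this contradicts (8) for large $n$.

(c) We showed in part (a) that $x_{\rm db}>\beta/R$. By (6), $\Gamma_{\rm ex}\ge\Gamma_{\rm db}$, so $x_{\rm ex}\ge x_{\rm db}$.

Now suppose that all degrees are at least $d$. Then $\Gamma_{\rm ex}(1-z)\ge\mathbf Eg(\mathrm{Bin}(d,z))$. By Chebyshev's inequality, there is a constant $C$ such that any binomial variable with mean at least $C$ is at least $\Lambda$ with probability at least $(1+\beta/2)/R$. Hence
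$$\Gamma_{\rm ex}(1-z)\ge\begin{cases}1+\beta/2,& z\ge C/d,\\[2pt] \delta(1-e^{-dz})\ge\delta dz/(1+C),& z<C/d.\end{cases}$$
Integrating the reciprocals of these bounds gives
$$F(1-e^{-cd})\le\frac1{1+\beta/2}+\frac{1+C}{\delta d}\int_{e^{-cd}}^1\frac{dz}z=\frac1{1+\beta/2}+\frac{c(1+C)}\delta.$$
For small $c$, the right-hand side is a constant below 1. It is then below $1-e^{-cd}$ for all large $d$, and so $x_{\rm ex}>1-e^{-cd}$. □

### A.5 Proof of Theorem 10

We assume throughout that $n$ is large. Give user $u$ the weight $w(u)=\lambda$ if $u\in L$, and $w(u)=\delta$ otherwise. Write $w(A)$ for the total weight of a set $A$, so that $w(V)=Rn$. As in the proof of Theorem 4, $\mathcal F_{t-1}$ includes the choice of $u_t$.

Definition 9 with $A=B=\{u\}$ gives $1/n\le\kappa$. With $A=\{u\}$ and $B=\{v\}$, for a follower $v$ of $u$, it gives $1/d_u\le1/n+\kappa$. Hence
$$d_u\ge\frac1{2\kappa}\ge\Lambda\qquad\text{for all }u. \tag{9}$$

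**Lemma 11.** *Under the hypotheses of part (b), there are $\alpha,c>0$, depending only on $\epsilon,\lambda,\delta$, such that $\Pr(|I|\le\alpha n)\le e^{-c\sigma/\Delta}$.*

*Proof.* Let $b=\epsilon(\lambda-\delta)\le\beta$ and $\theta=b/(4\lambda)$. By mixing, the set $B_0=\{u:P(u,L)<p-\theta\}$ has size at most $\kappa n/\theta=o(n)$.

Start from $B=B_0$, and repeatedly add to $B$ a user $u\notin B$ with $P(u,B)>\theta$. If $B_0$ is empty, nothing is added. Otherwise, suppose that $B$ reaches size $2|B_0|$. Then
$$\theta|B|/2\le\sum_{u\in B}P(u,B)\le(|B|/n+\kappa)|B|=o(|B|),$$
a contradiction. So the final complement $U=V\setminus B$ has size at least $n/2$. It does not depend on $S$, and every $u\in U$ satisfies
$$\frac{w(N(u)\cap U)}{d_u}\ge R-2\lambda\theta\ge1+\frac b2. \tag{10}$$

Fix $S$. Let $Y_t=w((I_t\setminus I_{t-1})\cap U)\le\lambda\Delta$, and let $A=I\cap U$. By (9) and monotonicity, a user $u$ with an uninformed follower reposts with probability at least $w(u)/d_u$. By (10), the step that processes $u\in A$ therefore has
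$$\bar Y_t\ge w(u)\big(1+b/2-\lambda P(u,A)\big).$$
Let $\alpha=b\delta/(8\lambda^2)$. If $|I|\le\alpha n$, then mixing, $\kappa\le\alpha$ and $w(A)\ge\delta|A|$ give
$$\sum_t\bar Y_t\ge(1+b/2)w(A)-\lambda^2(\alpha+\kappa)|A|\ge(1+b/4)w(A).$$
On the other hand, $\sum_tY_t\le w(A)-\delta|S\cap U|$. Lemma 2 with $\eta=b/(4+b)$ yields
$$\Pr(|I|\le\alpha n\mid S)\le e^{-\nu|S\cap U|},\qquad \nu=\frac{2\eta\delta}{\lambda\Delta}\le1.$$
By Hoeffding's comparison theorem, the average of this bound over $S$ is at most $\big(1-(1-e^{-\nu})/2\big)^\sigma\le e^{-\nu\sigma/4}$. □

Let $J_t=V\setminus I_t$, and let $T_\gamma$ be the last step $t\le T$ with $|J_{t-1}|\ge\gamma n$.

**Lemma 12.** *Fix $\gamma\in(0,1)$. For any $L$ and any seed set of size $o(n)$, the following hold with probability $1-o(1)$, uniformly over $t\le T_\gamma$:*
$$|I_t|=\sum_{i\le t}w(u_i)+o(n),\qquad w(I_t)=R|I_t|+o(n).$$

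*Proof.* Implied constants depend only on $\gamma,\lambda,\delta$. Let $\xi=\kappa^{1/3}$. Call step $t$ *typical* if
$$\big|P(u_t,B_t)-|B_t|/n\big|\le\xi$$
both for $B_t=J_{t-1}$ and for $B_t=J_{t-1}\cap L$.

We first show that every execution has $O(\xi n)$ atypical steps. Fix one of the two nested sequences $(B_t)$, and group the steps by the value of $\lfloor2|B_t|/(\xi n)\rfloor$. There are $O(1/\xi)$ groups. Let $B^+$ be the largest set of a group. A step of this group with $P(u_t,B_t)>|B_t|/n+\xi$ has $P(u_t,B^+)>|B^+|/n+\xi/2$. The users $u_t$ are distinct, so by mixing there are at most $2\kappa n/\xi$ such steps. Deviations in the other direction are counted in the same way, using the smallest set of the group. The total is $O(\kappa n/\xi^2)=O(\xi n)$.

Let $M_t=w(I_t)-R|I_t|$. Since $w(V)=Rn$, we also have $M_t=R|J_t|-w(J_t)$. In a typical step $t\le T_\gamma$, user $u_t$ has $s\ge(\gamma-\xi)/(2\kappa)\ge\Lambda$ uninformed followers, by (9). She therefore reposts with probability exactly $w(u_t)/s$. The fraction of these followers who belong to $L$ is
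$$\frac{P(u_t,J_{t-1}\cap L)}{P(u_t,J_{t-1})}=\frac{|J_{t-1}\cap L|}{|J_{t-1}|}+O(\xi).$$
Their average weight is thus $w(J_{t-1})/|J_{t-1}|+O(\xi)$. Consequently,
$$\mathbf E[X_t\mid\mathcal F_{t-1}]=w(u_t),\qquad \mathbf E[M_t-M_{t-1}\mid\mathcal F_{t-1}]=-w(u_t)\frac{M_{t-1}}{|J_{t-1}|}+O(\xi). \tag{11}$$

In every step, typical or not,
$$\mathbf E[X_t\mid\mathcal F_{t-1}]\le\lambda,\qquad \mathbf E[X_t^2\mid\mathcal F_{t-1}]\le\lambda\Delta,\qquad |M_t-M_{t-1}|\le\lambda X_t.$$
So the atypical steps contribute $O(\xi n)$ to either total drift. The martingale parts of $|I_t|$ and $M_t$ have variance $O(n\Delta)=o(n^2)$. By Doob's maximal inequality, both are $o(n)$ at all times, with probability $1-o(1)$.

On this event, the first equation in (11) and $\sigma=o(n)$ give the first claim. The second equation and $|M_0|\le\lambda\sigma$ give
$$|M_t|\le o(n)+\frac\lambda{\gamma n}\sum_{i<t}|M_i|\qquad\text{for all }t\le T_\gamma.$$
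As $t\le n$, the discrete Grönwall inequality yields $|M_t|\le e^{\lambda/\gamma}\cdot o(n)=o(n)$. □

We can now prove the theorem. For (a), apply Lemma 12 with parameter $1/2$, at $t=T_{1/2}$. Every processed user is informed, so with probability $1-o(1)$,
$$|I_t|\le w(I_t)+o(n)=R|I_t|+o(n).$$
Since $R\le1-\epsilon(\lambda-\delta)$, we get $|I_t|=o(n)$. By the definition of $T_{1/2}$, there is then no step $t+1$. Hence $|I|=o(n)$.

For (b), suppose that the conclusions of Lemma 12 hold and that $|I|\le(1-\gamma)n$. Then $T_\gamma=T$. At step $T$ the processed users are exactly the members of $I$, so
$$|I|=w(I)+o(n)=R|I|+o(n).$$
Since $R\ge1+\epsilon(\lambda-\delta)$, this forces $|I|=o(n)$, and in particular $|I|\le\alpha n$. By Lemma 11, that event has probability at most $e^{-c\sigma/\Delta}$. □
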